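# The Limits of Poisoning a Group of Learners in Episodic Reinforcement Learning: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A man-in-the-middle attacker can steer any order-optimal reinforcement learning (RL) algorithm to a policy of its choice. This paper determines how much damage the attacker can do when $m$ learners share their data and it controls the links of an $\alpha$ fraction of them, with no limit on the attack cost. Consider an episodic MDP with $S$ states, $A$ actions and horizon $H$, in which each learner plays $T$ episodes. If the attacked links are chosen before learning starts, we show that for large $T$ the minimax regret per learner is
$$\tilde\Theta\Big(H\sqrt T\,\Big[\sqrt{SAH/m}+\alpha\min\big\{(SAH)^{1/4},\sqrt{SH}\big\}\Big]\Big).$$
The damage thus grows at most with the *fourth root* of the size of the MDP. Even when a third of the links are poisoned, a large group learns polynomially faster than a single unattacked learner. In contrast, if the attacker may choose its links during learning, the second term in the bracket becomes $\alpha\sqrt{SAH}$. Both rates are tight in all six parameters, up to logarithmic factors.

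## 1 Introduction

Fleets of vehicles, networks of sensors and replicated web services often run many copies of one learning task and pool the results. Each copy communicates with its environment over a link, and any link may be hijacked. Pooling makes learning faster, but it also lets one poisoned link affect every learner. This paper asks how much of the benefit of pooling an attacker can destroy in episodic RL.

We use the *man in the middle* (MITM) model of Rangi et al. [2022]. The attacker sees the selected action, may replace it, and may alter the feedback. Rangi et al. show that combining reward and action manipulation forces any target policy on any order-optimal learner at cost $\tilde O(\sqrt T)$. They also observe that their attacks can be repeated against each member of a group of learners, a setting introduced by Rakhsha et al. [2021]. They leave the design of robust algorithms open.

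Their theorem shows that a learner with a single link cannot be both order-optimal and secure. We therefore consider $m$ learners directed by a coordinator. The attacker holds at most $\alpha m$ of the links and may spend any amount on them. It is *static* if it chooses these links before the interaction, and *adaptive* if it may choose them along the way. In both cases its manipulations may depend on everything that has happened on every link.

| Setting | Attacker | Regret per learner |
|---|---|---|
| One learner | None | $\tilde\Theta(H\sqrt{SAHT})$ [Azar et al., 2017; Domingues et al., 2021] |
| One order-optimal learner | MITM with cost $\tilde O(\sqrt T)$ | $\Omega(T)$ [Rangi et al., 2022] |
| $m$ learners | Static | $\tilde O\big((m^{-1/2}+\alpha)H^2S\sqrt{AT}\big)$ [Chen et al., 2023] |
| $m$ learners with a common policy | Static | $\tilde\Omega(\alpha H\sqrt{SAHT})$ (This work) |
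| $m$ learners | Adaptive | $\tilde\Theta\big((m^{-1/2}+\alpha)H\sqrt{SAHT}\big)$ (This work) |
| $m$ learners | Static | $\tilde\Theta\big(H\sqrt{SAHT/m}+\alpha H\sqrt{\chi T}\big)$ (This work) |

*Table 1: Regret for large $T$. Here $\chi=\min\{SH,\sqrt{SAH}\}$, and a tilde hides logarithmic factors, including those in $m$.*

The static setting corresponds to Byzantine-robust distributed RL. To our knowledge, the best previous regret bound there is that of Chen et al. [2023]. For constant $\alpha$ it exceeds the regret that an unattacked learner obtains by ignoring all the others. It therefore leaves open whether cooperation helps at all when a constant fraction of the links is poisoned.

### 1.1 Summary of Contributions

We show that cooperation does help, and we find exactly how much.

First, we give attacks that use only action manipulation. They make the observations of the whole group follow the law of an MDP in which nothing is worth discovering. An adaptive attacker can inflict regret $\Omega(\alpha H\sqrt{SAHT})$ in this way. Up to a logarithm, so can a static attacker if all learners use a common policy in each round (Theorem 1). Against an arbitrary algorithm, a static attacker can inflict $\tilde\Omega(\alpha H\sqrt{\chi T})$ (Theorem 2).

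Second, we give a defense that matches the bounds for both kinds of attacker (Theorem 3). It assigns different exploration policies to random groups of learners. One consequence is that a static attack does not change the order of the regret as long as
$$\alpha^2m\le\max\{A,\sqrt{SAH}\}.$$
For an adaptive attack the corresponding condition is $\alpha^2m\le1$.

These results are statistical. The defense enumerates policies and does not run in polynomial time. Its regret also has an additive term polynomial in $S$, $A$ and $H$, so the bounds match only for large $T$.

## 2 Problem Formulation

An episodic MDP $M$ has $S$ states, $A$ actions, $H$ steps and a fixed initial state. We write $x=(h,s,a)$ for a state-action pair at step $h$, and set
$$d=SAH,\qquad \chi=\min\{SH,\sqrt d\}.$$
At $x$, the reward $r\in[0,1]$ and the next state $s'$ are drawn from an unknown law $M_x$. For a Markov policy $\pi$, let $V_h^\pi(s)$ be the expected reward collected from state $s$ in steps $h,\dots,H$. Let $V^\pi$ be its value at the initial state, and let $q^\pi(x)$ be the probability that it visits $x$. Optimal values are written $V_h^*(s)$ and $V^*$.

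There are $m$ learners and $T$ rounds. In round $t$, a coordinator uses all past observations and its own randomness to assign a policy $\pi_{i,t}$ to each learner $i$. Each learner then plays one episode in its own copy of $M$. The *transcript* is the record of the assigned policies, the selected actions, and the observed rewards and states.

The attacker knows $M$ and the algorithm. It observes every link, and it sees each random choice of the coordinator once the choice is made. It holds a set $\mathcal B$ of at most $\alpha m$ links, where $\alpha\le1/3$. On these links it may change actions, rewards and observed states arbitrarily. A **static** attacker fixes $\mathcal B$ before the first round. An **adaptive** attacker may add links to $\mathcal B$ at any time. The coordinator knows the bound $\alpha$ but not $\mathcal B$.

The regret of learner $i$, and the total regret of the unattacked learners divided by $m$, are
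$$R_i=\sum_{t=1}^T\big(V^*-V^{\pi_{i,t}}\big),\qquad \bar R=\frac1m\sum_{i\notin\mathcal B}R_i .$$
Our lower bounds hold for $\bar R$. Our upper bounds hold for every $R_i$, including those with $i\in\mathcal B$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Attacks on a Group of Learners

Throughout this section, let $\lambda=\log(100m)$ and assume
$$S\ge8,\qquad A\ge2,\qquad H\ge4\log_2S,\qquad T\ge3d\log(100md).\tag{1}$$
All attackers in this section manipulate only actions.

### 3.1 Insufficiency of a Common Policy, and Adaptive Attacks

A natural defense gives all learners the same policy and aggregates their data robustly. We say that an algorithm *uses a common policy* if $\pi_{1,t}=\dots=\pi_{m,t}$ for all $t$. For constant $\alpha$, such an algorithm gains at most a logarithmic factor over learning alone. The same limit applies to every algorithm when the attacker is adaptive.

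**Theorem 1.** *Assume (1).*

1. *For every algorithm that uses a common policy, there exist an MDP and a static attacker such that $\mathbb E\bar R\ge c\,\alpha H\sqrt{dT}/\lambda$.*
2. *For every algorithm, there exist an MDP and an adaptive attacker such that $\mathbb E\bar R\ge c\,\alpha H\sqrt{dT}$.*

The proof hides one slightly better pair among about $d$ pairs. A typical link visits it about $T/d$ times and so collects little evidence about it. The attacked links cancel this evidence exactly.

### 3.2 A Static Attack on Every Algorithm

The coordinator can defeat the static attack above by asking a random group of learners to concentrate on each pair. The better pair is then visited many times by a group whose majority is unattacked. However, the attacker can respond with an MDP in which such concentration is impossible.

**Theorem 2.** *Assume (1). For every algorithm, there exist an MDP and a static attacker such that*
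$$\mathbb E\bar R\ge cH\sqrt T\Big(\sqrt{d/m}+\alpha\sqrt\chi/\lambda\Big).$$

In this MDP the environment first draws one of $n$ contexts. Each context offers about $d/n$ options, one of which is slightly better. A learner that guesses the better option of one context uses it in only a $1/n$ fraction of its episodes. With high probability, no learner uses better options in more than an $O(n/d+\lambda/n)$ fraction of its episodes. Balancing the two terms subject to $n\lesssim SH$ gives $n\approx\chi$.

## 4 Optimal Defense by Dividing the Exploration

Algorithm 1 eliminates deterministic policies in phases. Each phase first obtains a rough model $\hat M$, and then corrects the values of $\hat M$ using measurements made by random groups. Hats denote quantities computed in $\hat M$.

We replace each observed reward $r$ by a Bernoulli variable with mean $r$. This preserves all values, so we may assume that rewards lie in $\{0,1\}$. Let $\rho(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance, and let $P_M^\pi$ be the law of a trajectory of $\pi$ in $M$. For a set $\Pi$ of policies, put
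$$\rho_\Pi(M,M')=\max_{\pi\in\Pi}\rho(P^\pi_M,P^\pi_{M'}).$$

Fix $\delta\in(0,1)$ and let $\iota=10\log(2dmT/\delta)$. Define
$$\Gamma=\begin{cases}d/m+\alpha^2\chi&\text{against a static attacker,}\\ d/m+\alpha^2d&\text{against an adaptive attacker.}\end{cases}$$
A phase with parameter $n$ uses
$$\xi=\frac{C_1d^2\iota^2}{n},\qquad \kappa=\frac{C_2H^2d^2\iota^4}{n},\qquad u_n=C_3\Big(\iota^3H\sqrt{\frac\Gamma n}+\frac{\iota^6H^3d^3}{n}\Big),$$
where $C_1,C_2,C_3$ are sufficiently large absolute constants, chosen in this order.

Reports are aggregated as follows. Let $(Y_i)_{i\in\mathcal I}$ be vectors, and write $\|y\|_J$ for the Euclidean norm of the coordinates of $y$ in $J$. We call the vectors *stable around* $\mu$ if, for all $I\subseteq\mathcal I$ and all nonempty $J$,
$$\Big\|\sum_{i\in I}(Y_i-\mu)\Big\|_J\le12\sqrt{\iota\,|I|\,\big(|J|+|I|\,\mathbf 1(I\ne\mathcal I)\big)}.\tag{2}$$
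To compute a *robust mean* of reported vectors, change as few of them as possible so that they become stable around some $\mu'$, and return $\mu'$.

---

**Algorithm 1: Defense by divided exploration**

Let $\Pi$ be the set of all deterministic policies. For $n=2,4,8,\dots$, run the following steps until $T$ rounds have been played.

1. **Survey.** Each learner runs the procedure of Lemma 4 on its own link for $n$ rounds and obtains a model. Let $\hat M$ be one of these models that is within $\rho_\Pi$-distance $2\sqrt\xi/3$ of more than half of them. If there is none, take any model.

2. **Reference values.** For each $(h,s)$, let $\pi^{h,s}\in\Pi$ maximize the probability in $\hat M$ of being in $s$ at step $h$. Set $W_h(s)=\hat V_h^{\pi^{h,s}}(s)$ and $W_{H+1}=0$. For $x=(h,s,a)$, set
$$f_x(r,s')=r+W_{h+1}(s'),\qquad v(x)=1+\mathrm{Var}_{\hat M_x}f_x .$$

3. **Cover.** The *labels* of $\pi$ are the tuples $e=(x,\lceil\log_2(1/\hat q^\pi(x))\rceil)$ with $\hat q^\pi(x)>\kappa$. While some policy in $\Pi$ has an uncovered label, choose one with the most uncovered labels. Call it a *probe*. It *owns* those labels, and they become covered. For each power of two $k$, *level $k$* consists of the probes that own between $k$ and $2k-1$ labels.

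4. **Divide.** Treat the nonempty levels one after another, spending $n$ rounds on each. For a level with $N$ probes, set
$$G=\min\big\{N,\max\{1,\lfloor m/(400\iota)\rfloor\}\big\}$$
against a static attacker, and $G=1$ against an adaptive one. Split the learners uniformly at random into $G$ groups whose sizes differ by at most one. Distribute the probes so that each group gets at most $K=\lceil N/G\rceil$. Each learner plays each probe of its group $n'=\lfloor n/K\rfloor$ times, and plays any policy of $\Pi$ in spare rounds.

5. **Measure.** For a label $e$ with pair $x$ and owner $p$, let $N_e=\lceil n'\hat q^p(x)/8\rceil$. Each learner in the group of $p$ averages $f_x-\mathbb E_{\hat M_x}f_x$ over its first $N_e$ visits to $x$ under $p$. It reports this average multiplied by $\sqrt{N_e/v(x)}$, or $0$ if there were too few visits. In each group, compute a robust mean $\mu'$ of the vectors of reports.

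6. **Eliminate.** For $\pi\in\Pi$, let
$$\tilde V^\pi=\hat V^\pi+\sum_{\text{labels }e=(x,\cdot)\text{ of }\pi}\hat q^\pi(x)\sqrt{v(x)/N_e}\;\mu'(e).$$
Remove every $\pi$ with $\tilde V^\pi<\max_{\pi'\in\Pi}\tilde V^{\pi'}-4u_n$.

---

The fourth root comes from Step 3. There are $\tilde O(d)$ labels, so level $k$ has $\tilde O(d/k)$ probes. By the greedy rule, every policy has fewer than $2k$ labels owned at level $k$. Its estimate therefore depends on $\tilde O(\min\{k,d/k\})=\tilde O(\sqrt d)$ probes of that level. When every probe has its own group, the attacker can move the mean of each group by only $\tilde O(\alpha)$ in Euclidean norm. By the Cauchy–Schwarz inequality, these shifts add up to $\tilde O(\alpha d^{1/4})$.

**Theorem 3.** *For every MDP and every attacker of the specified kind, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{i\le m}R_i\le C\iota^4H\sqrt{\Gamma T}+C\iota^8H^3d^3 .$$

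Taking $\delta=1/T$ and applying Theorems 1 and 2 gives the minimax rates.

**Corollary 1.** *Assume (1) and $T\ge H^4d^6/\Gamma$. The minimax value of $\mathbb E\bar R$, and also that of $\mathbb E\max_iR_i$, is*
$$\tilde\Theta\Big(H\sqrt T\big(\sqrt{d/m}+\alpha\sqrt\chi\big)\Big)\quad\text{against static attackers,}$$
$$\tilde\Theta\Big(H\sqrt T\big(\sqrt{d/m}+\alpha\sqrt d\big)\Big)\quad\text{against adaptive attackers.}$$

**Remark 1.** The attacks of Rangi et al. [2022] and Rakhsha et al. [2021] aim to make a target policy $\pi^+$ be used $\Omega(T)$ times. Under Algorithm 1, a suboptimal target is assigned to learner $i$ at most $R_i/(V^*-V^{\pi^+})$ times. An attacker holding a third of the links therefore cannot teach its target at any cost, even to the learners behind those links. The proof treats the models and reports of attacked learners as arbitrary. Theorem 3 thus also bounds the regret of the honest agents in the Byzantine model of Chen et al. [2023].

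## 5 Additional Related Work

Liu and Lai [2021] study action poisoning of a single learner, and Aguilar Escamilla et al. [2026] characterize when reward poisoning is feasible in linear MDPs. Defenses for a single learner usually bound the corruption, charging it whether or not the corrupted pair is visited [Lykouris et al., 2021; Wei et al., 2022; Jin et al., 2023]. Without such a bound, one can compete with the maximin value of the game against the attacker [Tian et al., 2021; Liu et al., 2026]. We allow unlimited corruption on the attacked links and keep the true optimal value as the benchmark.

With many data sources, the error $\alpha/\sqrt n$ for batches of size $n$ appears in Qiao and Valiant [2018] and Yin et al. [2018]. Awerbuch and Kleinberg [2008] study bandit learning with dishonest collaborators. For linear bandits with finitely many arms in dimension $p$, Mitra et al. [2022] obtain regret $\tilde O((m^{-1/2}+\alpha)\sqrt{pT})$ per agent and a lower bound $\Omega(\alpha\sqrt T)$. We are not aware of an earlier result that determines how the term in $\alpha$ depends on the size of an MDP.

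Several of our tools come from earlier work:

- The hard MDP extends that of Domingues et al. [2021]. The hiding attack is a sequential form of the mixture argument for Huber contamination [Chen et al., 2018], which Mitra et al. also use.
- The robust mean follows the stability approach of Diakonikolas et al. [2016] and Steinhardt et al. [2018]. The choice of $\hat M$ is the metric median of Hsu and Sabato [2016].
- Random committees are a classical defense against static faults [Bracha, 1987; Rajput et al., 2019].
- Elimination with a rough model and reference values follows Zhang et al. [2022]. The survey adapts the reward-free method of Liu et al. [2023].
- The cover is related to square-root sketches of valuations [Badanidiyuru et al., 2012]. Square-root amplification of uniform errors is also known in misspecified and corrupted linear bandits [Lattimore et al., 2020; Liu et al., 2024].

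## 6 Conclusion

This paper determines the regret that an unlimited poisoning attack on a fraction of the links can impose on a group of RL agents. Against an adaptive attacker, the damage scales with the square root of the size of the MDP. Against a static attacker it scales with at most the fourth root, and attaining this rate requires different learners to explore differently. It remains open whether these rates can be attained in polynomial time, what they become when each learner has few episodes, and what unattacked learners can guarantee when they are a minority.

---

# Supplementary Material

We use the following standard bounds. If $X_j\in[0,B]$ is an adapted finite sequence with conditional means $\bar X_j$, then
$$\mathbb P\Big(\sum X_j>2\sum\bar X_j+Bz\Big)\le e^{-z},\qquad \mathbb P\Big(\sum\bar X_j>2\sum X_j+2Bz\Big)\le e^{-z}.\tag{3}$$
They follow from Markov's inequality, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ for $y\in[0,1]$.

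## A Hard Instances and the Hiding Attack

### A.1 The MDPs

Let $2^{k_1}$ and $2^{k_2}$ be the largest powers of two not exceeding $S/4$ and $H/4$, respectively. Let $Z=2^{k_1+k_2}$. By (1), $Z\ge4$ and $Z\ge SH/64$. Fix a power of two $n\le Z$ such that
$$O=(A-1)Z/n\ge2 .$$
Put $n_1=\min\{n,2^{k_2}\}$ and $n_2=n/n_1$. Split steps $2,\dots,2^{k_2}+1$ into $n_1$ consecutive windows of equal length.

The states are *idle*, *ready*, *good*, *bad*, and the nodes of a complete binary tree of depth $k_1$. This uses at most $S$ states. The dynamics are as follows.

- An episode starts in *idle*. Regardless of the actions, it arrives in *ready* at the first step of a uniformly random window. This is Markov: just before window $j$, it leaves *idle* with probability $1/(n_1-j+1)$.
- In *ready*, action 1 moves to the root and the other actions wait. At the last step of a window, every action moves to the root.
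- The first $\log_2n_2$ moves in the tree go to a uniformly random child. In later moves, action 1 goes left and the other actions go right.
- At a leaf, action 1 moves to *bad*. Every other action moves to *good* or *bad* with probability $1/2$ each.
- The states *good* and *bad* are absorbing. The reward is 1 in *good* at steps $h>H/2$, and 0 otherwise.

A leaf is always reached by step $2^{k_2}+2+k_1\le H/2$. We call this MDP the *null MDP*.

An *option* is a reachable pair $(h,\text{leaf},a)$ with $a\ne1$. The *context* of an episode consists of its window and its tree node at depth $\log_2n_2$. Contexts are uniform on $n$ values, independent across episodes, and unaffected by the actions. Every option belongs to one context, and every context has $O$ options.

Now mark one option in each context, independently and uniformly. In the *marked MDP*, a marked option leads to *good* with probability $1/2+\Delta$, where $\Delta\le1/6$.

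Some Markov policy always plays a marked option. Indeed, if $n_2=1$ the context is known on arrival in *ready*, and if $n_2>1$ the windows have length one. In both cases the step and the state determine the context before any choice has an effect. Let $\mathrm{hit}(\pi)$ be the probability that $\pi$ plays a marked option. In the marked MDP,
$$V^*-V^\pi\ge\frac{H\Delta}2\big(1-\mathrm{hit}(\pi)\big).\tag{4}$$

In the *null experiment*, the algorithm runs in the null MDP without attack, and the marks are drawn independently of the run. Let $N_i$ be the number of episodes in which learner $i$ selects a marked option. In the null experiment,
$$\mathbb E\,\mathrm{hit}(\pi_{i,t})\le1/O,\qquad \mathbb EN_i\le T/O.\tag{5}$$

### A.2 The ideal attack

We first define an attack on the marked MDP with no limit on the number of links.

For each link $i$, draw $U_i$ uniformly from $[0,1]$. Maintain a number $L_i$, initially 1. After learner $i$ selects a marked option, multiply $L_i$ by $1+2\Delta$ if the next state is *good*, and by $1-2\Delta$ otherwise. Let $L_i^*$ be the running maximum of $L_i$, and put
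$$w_i=(1-2\Delta)/L_i^* .$$
Then $w_i$ never increases, and $w_iL_i\le1-2\Delta$.

The attacker acts only when learner $i$ selects a marked option and $U_i>w_i$. It then replaces the action by action 1, with a probability chosen so that *good* is reached with probability
$$p_i=\frac12-\frac{\Delta\,w_iL_i}{1-w_iL_i}.$$
This is possible because $p_i\in[0,1/2]$.

**Lemma 1.** *Under the ideal attack, the marks and the transcript have the same joint law as in the null experiment. At any time, given the marks and the transcript, the probability that $U_i\le w_i$ is $w_iL_i$.*

*Proof.* Fix the marks, and reveal the episodes of each round one at a time. Given the transcript so far, the law of the next episode on link $i$ depends on $(U_1,\dots,U_m)$ only through $U_i$. Hence, given $U_j=u_j$ for all $j$, the likelihood ratio of the transcript with respect to the null experiment is a product $\prod_j\ell_j(u_j)$. Since $w_j$ never increases, link $j$ has not been manipulated when $u_j\le w_j$. For such $u_j$ we have $\ell_j(u_j)=L_j$.

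We show by induction that $\int_0^1\ell_j=1$ for all $j$. This holds initially, and the factors change only when some learner $i$ selects a marked option. If the next state is *good*, the new integral of $\ell_i$ is
$$2\Big[w_iL_i\big(\tfrac12+\Delta\big)+(1-w_iL_i)\,p_i\Big]=1 .$$
If the next state is *bad*, the new integral is $2$ minus this quantity, which is also 1. So the transcript has the null law, and $\ell_i$ is the posterior density of $U_i$. ∎

In the null experiment, the outcomes of the marked options on link $i$ are independent fair signs. Let $X_i$ be the simple random walk that they form. Since $\log(1\pm2\Delta)\le\pm2\Delta$,
$$\log L_i^*\le2\Delta\max_{0\le j\le N_i}X_i(j).\tag{6}$$

### A.3 From the ideal attack to a legal attack

Assume $\alpha>0$, and put $\beta=\alpha/4\le1/12$.

**Lemma 2.** *Suppose that an attacker holds at most $\beta m$ links. Suppose also that it can be coupled with the ideal attack so that the two transcripts agree with probability at least $3/4$. Then $\mathbb E\bar R\ge H\Delta T/12$ for some choice of the marks.*

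*Proof.* Let $F\in[0,1]$ be the average of $1-\mathrm{hit}(\pi_{i,t})$ over all $i$ and $t$. By Lemma 1 and (5), $\mathbb EF\ge1/2$ under the ideal attack. Hence $\mathbb EF\ge1/4$ under the given attack. By (4), $\bar R\ge\frac{H\Delta T}2(F-\beta)$. Take expectations, and then fix marks for which the expectation is at least the average. ∎

**Lemma 3.** *Let $0<\nu\le T$. Suppose that, in the null experiment, $\max_iN_i\le41\lambda T/\nu$ with probability at least $0.9$. Then there exist a marked MDP and a static attacker with $\mathbb E\bar R\ge c\,\alpha H\sqrt{\nu T}/\lambda$.*

*Proof.* Set $\Delta=\frac\beta{400\lambda}\sqrt{\nu/T}$ and $N_0=41\lambda T/\nu$. The attacker draws the $U_i$ and takes the links with $U_i>1-\beta/10$. If there are more than $\beta m$ such links, it takes none. By Markov's inequality this has probability at most $0.1$. The attacker follows the ideal attack on the links that it holds.

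Consider the ideal attack with the same randomness. By Lemma 1, probabilities of events about its transcript can be computed in the null experiment. By Hoeffding's maximal inequality, with probability at least $1-me^{-\lambda}=0.99$, every walk $X_i$ stays below $\sqrt{2N_0\lambda}$ during its first $N_0$ steps. If also $\max_iN_i\le N_0$, then (6) gives
$$\log L_i^*\le\frac{2\sqrt{82}}{400}\,\beta\le\frac\beta{20}.$$
Since $2\Delta\le\beta/20$, we then have $w_i\ge1-2\Delta-\log L_i^*\ge1-\beta/10$ at all times. The ideal attack thus uses only links with $U_i>1-\beta/10$.

The two transcripts therefore agree with probability at least $1-0.1-0.1-0.01\ge3/4$. Lemma 2 completes the proof. ∎

## B Proof of Theorem 1

The claims are trivial if $\alpha=0$. Take $n=1$, so that $d/128\le O\le d\le T$.

### B.1 Insufficiency of a common policy

Let $\pi_t$ be the common policy in round $t$, and work in the null experiment. By (5) and Markov's inequality, $\sum_t\mathrm{hit}(\pi_t)\le20T/O$ with probability at least $0.95$. By (3), with probability at least $0.99$, every $i$ satisfies $N_i\le2\sum_t\mathrm{hit}(\pi_t)+\lambda$. On both events,
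$$\max_iN_i\le40T/O+\lambda\le41\lambda T/O .$$
Lemma 3 with $\nu=O$ proves part 1.

### B.2 Adaptive attack

Set $\Delta=\frac\beta{120}\sqrt{O/T}$. The attacker follows the ideal attack and takes link $i$ as soon as $U_i>w_i$. It stops attacking if this would require more than $\beta m$ links.

By Lemma 1, the probability that $U_i>w_i$ at the end of the ideal attack is
$$\mathbb E[1-w_iL_i]\le2\Delta+\mathbb E\log L_i^*-\mathbb E\log L_i ,$$
with expectations taken in the null experiment. By (6) and Doob's $L^2$ inequality, $\mathbb E\log L_i^*\le4\Delta\sqrt{\mathbb EN_i}$. Moreover,
$$-\mathbb E\log L_i=-\tfrac12\log(1-4\Delta^2)\,\mathbb EN_i\le4\Delta^2\,\mathbb EN_i .$$
By (5), the probability is at most $(2+4+4)\beta/120\le\beta/10$.

By Markov's inequality, the attacker stops early with probability at most $0.1$. Lemma 2 gives $\mathbb E\bar R\ge H\Delta T/12\ge c\,\alpha H\sqrt{dT}$. ∎

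## C Proof of Theorem 2

It suffices to obtain each of the two terms on some instance.

### C.1 The term due to the attack

Let $n$ be the largest power of two not exceeding $\min\{Z,\sqrt{(A-1)Z}\}$. Then $\chi/128\le n\le d$ and $O\ge\max\{n,2\}$.

Work in the null experiment. By the Chernoff bound and (1), with probability at least $1-mne^{-T/(3n)}\ge0.99$, every learner sees every context at most $2T/n$ times. Condition on such a transcript.

The marks are still independent and uniform. Thus $N_i$ is a sum of $n$ independent terms, one for each context. Each term lies in $[0,2T/n]$, and their total mean is at most $T/O\le T/n$. By (3), with conditional probability at least $0.99$,
$$\max_iN_i\le\frac{2T}n+\frac{2T\lambda}n\le\frac{41\lambda T}n .$$
Lemma 3 with $\nu=n$ gives $\mathbb E\bar R\ge c\,\alpha H\sqrt{\chi T}/\lambda$.

### C.2 The term without attack

This is the standard argument. Take $n=1$, $\Delta=\frac16\sqrt{O/(mT)}$ and $\mathcal B=\emptyset$. Let $F_o$ be the fraction of all $mT$ episodes in which option $o$ is played. Write $\mathbb E_0$ for expectation in the null MDP, and $\mathbb E_o$ for expectation when $o$ is marked.

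The Kullback–Leibler divergence of the null transcript law from the marked one is at most $4\Delta^2mT\,\mathbb E_0F_o$. By Pinsker's and Jensen's inequalities,
$$\frac1O\sum_o\mathbb E_oF_o\le\frac1O+\sqrt{\frac{2\Delta^2mT}O}\le\frac34 .$$
By (4), some mark gives $\mathbb E\bar R\ge H\Delta T/8\ge cH\sqrt{dT/m}$. ∎

## D Proof of Theorem 3

We generate the environment from stacks of independent outcomes. There is one stack, with law $M_x$, for each phase, link, task and pair $x$. A task is either the survey or a probe. Each visit uses the next entry of the corresponding stack.

All concentration events below are defined from the stacks of all $m$ links, as if there were no attack. They therefore hold however $\mathcal B$ is chosen. The only exception is the event about the random groups in Lemma 7.

### D.1 Facts about the Hellinger distance

For a bounded function $g$, the triangle and Cauchy–Schwarz inequalities give
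$$\sqrt{\mathbb E_Pg^2}\le\sqrt{\mathbb E_Qg^2}+\rho(P,Q)\|g\|_\infty,\tag{7}$$
$$|\mathbb E_Pg-\mathbb E_Qg|\le2\rho(P,Q)\sqrt{\mathbb E_Qg^2}+\rho(P,Q)^2\|g\|_\infty .\tag{8}$$
The total variation distance is at most $\rho$, and $\rho^2$ is at most the Kullback–Leibler divergence.

For any two models $M,M'$, with $q^\pi$ computed in $M$,
$$\rho(P_M^\pi,P_{M'}^\pi)^2\le H\sum_xq^\pi(x)\rho(M_x,M'_x)^2,\tag{9}$$
$$\sum_{x\text{ at step }h}q^\pi(x)\rho(M_x,M'_x)^2\le4\rho(P_M^\pi,P_{M'}^\pi)^2.\tag{10}$$

For (9), let $P_h$ be the trajectory law that uses $M$ up to step $h$ and $M'$ afterwards. Then $\rho(P_h,P_{h-1})^2$ equals the left side of (10). Apply the triangle and Cauchy–Schwarz inequalities.

For (10), let $q'$ be the visit probabilities of $\pi$ in $M'$. The left side is the squared distance between the joint laws $q^\pi(x)M_x$ and $q^\pi(x)M'_x$ of the pair and outcome at step $h$. By data processing, each of these laws is within $\rho(P_M^\pi,P_{M'}^\pi)$ of $q'(x)M'_x$.

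### D.2 The survey

**Lemma 4.** *There is a procedure for a single learner that plays $n$ episodes, always uses policies in $\Pi$, and returns a model $M'$. Without attack, $\rho_\Pi(M',M)\le\sqrt\xi/3$ with probability at least $1-(dn+1)e^{-\iota}$.*

*Proof.* Let $N_t(x)$ be the number of visits to $x$ before episode $t$. Let $\bar M_{x,j}$ be the empirical law of the first $j$ outcomes at $x$. Define the decreasing compact sets
$$\mathcal C_t=\big\{M':\ j\,\rho(M'_x,\bar M_{x,j})^2\le3S\iota\ \text{ for all }x\text{ and }1\le j\le N_t(x)\big\}.$$
In episode $t$, play a policy $\pi_t\in\Pi$ that attains the $\rho_\Pi$-diameter $\omega_t$ of $\mathcal C_t$. At the end, return any member of $\mathcal C_n$. If a set is empty, play any policy of $\Pi$ and return any model.

There are $2S$ possible outcomes at each pair. By the method of types, $M$ violates a given constraint with probability at most $(j+1)^{2S}e^{-3S\iota}\le e^{-\iota}$. Suppose that it violates none. Every $M'\in\mathcal C_t$ then satisfies $\rho(M_x,M'_x)^2\le12S\iota/\max\{1,N_t(x)\}$. By (9) and the triangle inequality,
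$$\omega_t^2\le48HS\iota\sum_x\frac{q^{\pi_t}(x)}{\max\{1,N_t(x)\}}.$$

The sum of $1/\max\{1,N_t(x)\}$ over all visits actually made is at most $d(2+\log n)$. By (3), except with probability $e^{-\iota}$,
$$n\omega_n^2\le\sum_t\omega_t^2\le48HS\iota\,\big(2d(2+\log n)+2H\iota\big)\le Cd^2\iota^2 .$$
The claim follows for large $C_1$. ∎

Suppose that the event of Lemma 4 holds for all links. More than half of the links are unattacked, so the model of any unattacked link qualifies in Step 1. Any qualifying model is within $2\sqrt\xi/3$ of the model of some unattacked link. Hence
$$\rho_\Pi(\hat M,M)^2\le\xi.\tag{11}$$
Write $\rho_x=\rho(M_x,\hat M_x)$. By (10), for every $\pi\in\Pi$ and every $h$,
$$\sum_{x\text{ at step }h}\hat q^\pi(x)\rho_x^2\le4\xi.\tag{12}$$

### D.3 Reduction to linear estimation

Let $\theta(x)=\mathbb E_{M_x}f_x-\mathbb E_{\hat M_x}f_x$. Since $f_x\in[0,H]$, we have $|\theta(x)|\le H$.

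**Lemma 5.** *Suppose that (11) holds and that $V^*-V^\pi\le\varepsilon$ for all $\pi\in\Pi$. Put $\zeta=4S(\sqrt{H\varepsilon}+3H^2\sqrt\xi)^2$. Then every $\pi\in\Pi$ satisfies*
$$\Big|V^\pi-\hat V^\pi-\sum_x\hat q^\pi(x)\theta(x)\Big|\le4H\sqrt{\xi\zeta}+4H^2\xi,\tag{13}$$
$$\sum_x\hat q^\pi(x)v(x)\le3H^2+2H\zeta.\tag{14}$$

*Proof.* Let $\|g\|_{\pi,h}$ be the $L^2$ norm of $g(s_h)$ when $\pi$ is run in $\hat M$.

Consider following $\pi$ before step $h$ and acting optimally afterwards. This shows that $V_h^*-V_h^\pi\in[0,H]$ has mean at most $\varepsilon$ under $\pi$ in $M$. By (7),
$$\|V_h^*-V_h^\pi\|_{\pi,h}\le\sqrt{H\varepsilon}+H\sqrt\xi .$$

The Bellman equations give
$$V_h^\pi(s)-\hat V_h^\pi(s)=\hat{\mathbb E}^\pi\Big[\sum_{j\ge h}\big(\mathbb E_{M_{x_j}}-\mathbb E_{\hat M_{x_j}}\big)\big(r+V_{j+1}^\pi(s')\big)\ \Big|\ s_h=s\Big].\tag{15}$$
The $j$-th term is at most $H\rho_{x_j}$ in absolute value. By Jensen's inequality and (12), $\|V_h^\pi-\hat V_h^\pi\|_{\pi,h}\le2H^2\sqrt\xi$. Thus both $V_h^\pi$ and $\hat V_h^\pi$ are within
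$$z=\sqrt{H\varepsilon}+3H^2\sqrt\xi$$
of $V_h^*$ in the norm $\|\cdot\|_{\pi,h}$. This holds for every $\pi\in\Pi$.

In $\hat M$, the policy $\pi^{h,s}$ reaches $(h,s)$ at least as often as $\pi$ does. Therefore
$$\|W_h-V_h^*\|_{\pi,h}^2\le\sum_s\big\|\hat V_h^{\pi^{h,s}}-V_h^*\big\|^2_{\pi^{h,s},h}\le Sz^2 .$$
It follows that both $V_h^\pi$ and $\hat V_h^\pi$ are within $2\sqrt S\,z=\sqrt\zeta$ of $W_h$ in $\|\cdot\|_{\pi,h}$.

To prove (13), take $h=1$ in (15) and replace each $V_{j+1}^\pi$ by $W_{j+1}$. By (8), (12) and Cauchy–Schwarz, each of the $H$ replacements costs at most $4\sqrt{\xi\zeta}+4H\xi$.

To prove (14), use
$$\mathrm{Var}_{\hat M_x}f_x\le2\,\mathrm{Var}_{\hat M_x}\big(r+\hat V^\pi_{h+1}\big)+2\,\mathbb E_{\hat M_x}\big(W_{h+1}-\hat V^\pi_{h+1}\big)^2 .$$
Weighted by $\hat q^\pi$, the variances on the right sum to the variance of the return of $\pi$ in $\hat M$, which is at most $H^2$. The expectations on the right sum to at most $H\zeta$. Finally, $\sum_x\hat q^\pi(x)=H$. ∎

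### D.4 Accuracy within a group

If $\kappa\ge1$ there are no labels, and this subsection and the next are vacuous. Assume $\kappa<1$.

Every phase that starts has $n\le2T$, and $\kappa\ge1/n$. So there are at most $D=d\iota$ labels, and $K\le D\le n$. Hence $n'\ge n/(2K)$. For large $C_2$ we have $\kappa\ge16H^2\xi$, and every label $e$ with pair $x$ and owner $p$ satisfies
$$N_e\ge\frac{n'\hat q^p(x)}8\ge\frac{n\kappa}{16D}\ge H^2D\iota^2.\tag{16}$$

Condition on the history up to Step 3, and assume (11). Define the *clean report* $Y_i(e)$ by the formula in Step 5, applied to the first $N_e$ entries of the stack for link $i$, probe $p$ and pair $x$. Its mean is
$$\mu(e)=\sqrt{N_e/v(x)}\;\theta(x).$$
A probe has at most one label for each pair, so all clean reports are independent.

**Lemma 6.** *(a) For each link and each label of its group, the probability that a run without attack has fewer than $N_e$ visits is at most $e^{-\iota}$.*

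*(b) For each group, the clean reports are stable around $\mu$ with probability at least $1-e^{-\iota}$.*

*Proof.* (a) By (11) and data processing,
$$\sqrt{q^p(x)}\ge\sqrt{\hat q^p(x)}-\sqrt\xi\ge\tfrac34\sqrt{\hat q^p(x)} .$$
The number of visits is thus binomial with mean at least $n'\hat q^p(x)/2\ge2N_e$. The Chernoff bound and (16) give the claim.

(b) By (12), the pair $x$ of any label has $\rho_x^2\le4\xi/\kappa\le1/(4H^2)$. Applying (7) to $f_x-\mathbb E_{\hat M_x}f_x$ gives $\mathrm{Var}_{M_x}f_x\le2v(x)$. So $Y_i(e)-\mu(e)$ is a sum of independent centered terms with total variance at most 2. By (16), each term is bounded by $1/(\iota\sqrt D)$.

Fix nonempty sets $I$ and $J$, and a unit vector $y$ supported on $J$. Put
$$z=2\iota\big(|J|+|I|\,\mathbf 1(I\ne\mathcal I)\big)\le4\iota D|I| .$$
By Bernstein's inequality, except with probability $e^{-z}$,
$$\sum_{i\in I}\langle y,Y_i-\mu\rangle\le\sqrt{4|I|z}+\frac z{\iota\sqrt D}\le4\sqrt{|I|z}.$$
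Let $y$ range over a $1/2$-net of the unit sphere, of size at most $5^{|J|}$. The norm in (2) is then at most $8\sqrt{|I|z}$, which implies (2). The total failure probability is at most
$$\sum_{j\ge1}\big(5De^{-2\iota}\big)^j\Big(1+\sum_{l\ge1}\big(me^{-2\iota}\big)^l\Big)\le e^{-\iota}.\qquad∎$$

**Lemma 7.** *Consider a group of size $m_g$. On the events of Lemma 6, and outside a further event of probability $e^{-\iota}$, its robust mean satisfies*
$$\|\mu'-\mu\|_J^2\le C\iota^2\big(|J|/m_g+\alpha^2\big)\quad\text{for all nonempty }J.\tag{17}$$

*Proof.* Let $b$ be the number of attacked links in the group. If $G=1$, then $b\le\alpha m_g$. If $G>1$, the attacker is static and $m_g\ge200\iota$, and the group is drawn after $\mathcal B$ is fixed. Hoeffding's inequality for sampling without replacement then applies. In both cases, except with probability $e^{-\iota}$,
$$b/m_g\le\alpha+\sqrt{\iota/(2m_g)}\qquad\text{and}\qquad b/m_g\le2/5.\tag{18}$$

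The actual reports differ from the clean ones on at most $b$ links, and the clean reports are stable. So the robust mean changes at most $b$ reports. Let $Y'$ be the resulting vectors, which are stable around $\mu'$. They differ from $Y$ on a set $I$ with $|I|\le2b\le4m_g/5$. Hence
$$(m_g-|I|)(\mu'-\mu)=\sum_{i\notin I}(Y_i-\mu)-\sum_{i\notin I}(Y'_i-\mu').$$
Write each sum as the sum over the whole group minus the sum over $I$. By (2),
$$\frac{m_g}5\|\mu'-\mu\|_J\le24\sqrt\iota\Big(\sqrt{m_g|J|}+\sqrt{2b(|J|+2b)}\Big).$$
Now (18) and $|J|\ge1$ give (17). ∎

### D.5 Combining the groups

**Lemma 8.** *Suppose that (17) holds for all groups. Then every $\pi\in\Pi$ satisfies*
$$\sum_{\text{labels }e=(x,\cdot)\text{ of }\pi}\hat q^\pi(x)\sqrt{\frac{v(x)}{N_e}}\;|\mu'(e)-\mu(e)|\le C\iota^3\sqrt{\frac\Gamma n\sum_x\hat q^\pi(x)v(x)}.\tag{19}$$

*Proof.* Fix a level $k$ with $N$ probes. Different probes own different labels, so $kN\le D$. A deterministic policy has at most $SH$ labels, so $k\le SH$.

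When the first probe of level $k$ was chosen, no policy had $2k$ uncovered labels. Every label owned at this level was still uncovered at that moment. Thus fewer than $2k$ labels of $\pi$ are owned at level $k$.

Let $J_g$ be the set of those labels measured by group $g$. At most $\min\{2k,G\}$ of the sets $J_g$ are nonempty. We also have $m_g\ge m/(2G)$ and $K\le2N/G$. By (17),
$$K\sum_g\|\mu'-\mu\|_{J_g}^2\le C\iota^2\Big(\frac{8kN}m+\alpha^2K\min\{2k,G\}\Big).\tag{20}$$
The first term in parentheses is at most $8D/m$. For the second there are three cases.

- *Static attacker, $G=N$.* Then $K=1$, and $\min\{2k,N\}\le\min\{2SH,\sqrt{2D}\}\le2\iota\chi$.
- *Static attacker, $G<N$.* Then $G\ge m/(800\iota)$, and $2kK\le4D/G\le3200\,\iota D/m$.
- *Adaptive attacker.* Then $G=1$, and $K=N\le D$.

In every case, (20) is at most $C\iota^4\Gamma$.

If $p$ owns a label $e=(x,\cdot)$ of $\pi$, then $\hat q^\pi(x)\le2\hat q^p(x)$. Therefore
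$$\frac{\hat q^\pi(x)^2v(x)}{N_e}\le\frac{16\,\hat q^\pi(x)v(x)}{n'}\le\frac{32K}n\,\hat q^\pi(x)v(x).$$
By Cauchy–Schwarz, level $k$ contributes at most $C\iota^2\big(\frac\Gamma n\sum_x\hat q^\pi(x)v(x)\big)^{1/2}$ to the left side of (19). There are at most $\iota$ levels. ∎

### D.6 The regret

Over all phases, Lemmas 4, 6 and 7 involve at most $6mdT^2\iota$ failure events, each of conditional probability at most $e^{-\iota}$. Their total probability is at most $\delta$. Assume that none occurs.

We prove the following by induction. At the start of the phase with parameter $n$, the set $\Pi$ contains an optimal policy, and every $\pi\in\Pi$ satisfies
$$V^*-V^\pi\le\varepsilon:=16u_n .$$
This holds for $n=2$, because $u_2\ge H$.

Fix $\pi\in\Pi$. The pairs with $\hat q^\pi(x)\le\kappa$ contribute at most $Hd\kappa$ to the sum in (13). Lemmas 5 and 8 therefore give
$$|\tilde V^\pi-V^\pi|\le4H\sqrt{\xi\zeta}+4H^2\xi+Hd\kappa+C\iota^3\sqrt{(H^2+H\zeta)\Gamma/n}.$$
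Since $\Gamma\le2d$, we have $\iota^2\Gamma/n\le\xi$. The last term is thus at most $C\iota^3H\sqrt{\Gamma/n}+C\iota^2H\sqrt{\xi\zeta}$. By the definition of $\zeta$ and the AM–GM inequality,
$$C\iota^2H\sqrt{\xi\zeta}\le\varepsilon/16+C'\iota^4H^3S\xi .$$
Each of $\iota^4H^3S\xi$, $H^2\xi$ and $Hd\kappa$ is $O(\iota^6H^3d^3/n)$. None of these constants depends on $C_3$. So, for large $C_3$,
$$|\tilde V^\pi-V^\pi|\le\varepsilon/16+u_n=2u_n .$$
It follows that Step 6 keeps every optimal policy of $\Pi$. Every surviving policy satisfies $V^*-V^\pi\le8u_n\le16u_{2n}$. This completes the induction.

A phase with parameter $n$ lasts at most $2\iota n$ rounds. During it, every learner is assigned only policies in $\Pi$, whatever it observes. Summing over powers of two $n\le2T$ gives, for every $i$,
$$R_i\le\sum_n2\iota n\cdot16u_n\le C\iota^4H\sqrt{\Gamma T}+C\iota^8H^3d^3 .\qquad∎$$

## E Potential Societal Impact

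The attacks in this paper require full knowledge of specially constructed environments, and their purpose is to establish lower bounds. The defense suggests that distributed RL systems should assign different exploration tasks to randomly chosen groups. Its guarantee assumes that at most a third of the links are compromised. It protects the policies that are learned, and it does not prevent direct harm from actions manipulated on an attacked link.
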